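\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}
\title[]{Rational minima on the unit square: one row suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} Let $-\Delta \phi_k = \lambda_k \phi_k$ be the Dirichlet eigenfunctions of $[0,1]^2$.
Cheng, Mishne and Steinerberger showed that every interior rational point is eventually a strict local minimum of
$$ f_N = \sum_{k \leq N} \frac{1}{\sqrt{\lambda_k}} \frac{|\phi_k|}{\|\phi_k\|_{L^{\infty}}}.$$
We give a short proof that uses no equidistribution, no rearrangement inequality and no asymptotics for lattice sums.
Pairing frequencies shows that a single row of eigenfunctions outweighs all negative contributions to the slope.
A few more lines show that $N \geq 100q^4$ suffices for all points whose coordinates have denominators at most $q$.
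\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction.} This note gives a simpler proof of the main theorem of Cheng, Mishne and Steinerberger
\cite[Theorem 1]{cms}. They found that, for the Laplacian eigenfunctions of a manifold $M$, the extrema of
$$ f_N(x) = \sum_{k \leq N} \frac{1}{\sqrt{\lambda_k}} \frac{|\phi_k(x)|}{\|\phi_k\|_{L^{\infty}(M)}}$$
tend to lie at distinguished points, and they proved that on the unit square the rational points become minima.
The eigenfunctions of the square are $\sin(m\pi x)\sin(n\pi y)$, and we call those with a common value of $n$ a \textit{row}.
Our proof can be summarized as follows.

\begin{quote} \textbf{Observation.} Suppose the sum is cut off at $m^2+n^2 = R^2$. There are at most $R$ rows, and none of them
lowers the right derivative of $f_N(\cdot,y)$ at $x=p/q$ by more than $2q^3/R$. The first row raises it by an amount of order $R$.
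\end{quote}

\subsection{Number Theory on $[0,1]$ and $[0,1]^2$.} The first result of this type concerns the interval \cite{stein}.

\begin{thm}[Steinerberger, 2016] If $N \geq q^2$, then $x = p/q$ is a strict local minimum of $\sum_{k=1}^N |\sin k\pi x|/k$.
\end{thm}

Its proof splits the first-order variation into the cusps, which come from multiples of $q$, and an oscillating remainder.
The argument for the square in \cite{cms}, the only one we know of, makes the same split and estimates the two parts separately.
A lemma on periodic sequences with monotone weights, derived from the rearrangement inequality, bounds the remainder by $O(qR)$.
No single row can beat this bound, so the cusps have to be collected from many rows. That takes a second lemma, on the mean value of
$|\sin n \pi y|$ (equidistribution for irrational $y$, concavity for rational $y$), and the comparison of a lattice sum with an integral.

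We keep the use of one-sided derivatives and the symmetry between the residues $\pm m$ modulo $q$ from \cite{stein},
and the monotonicity of the weights along a row from \cite{cms}. Our pairing is a form of Leibniz's grouping of an alternating series,
which also appears in the proof of \cite[Lemma 1]{cms}. The new point is to let the cusps of each row absorb the remainder of that
same row. This lowers the total loss from $O(qR)$ to a constant. The only fact then needed about $y$ is $\sin \pi y > 0$.
No result of \cite{cms, stein} is used.

\subsection{Organization.} The theorem and a quantitative sharpening are stated in \S 2 and proved in \S 3.
Multiplicities and higher dimensions are discussed in \S 4.

\section{Two Rigorous Results}

\subsection{The Unit Square.} As in \cite{cms}, we use the eigenfunctions $\sin(m\pi x)\sin(n\pi y)$ with $m,n \geq 1$. They have
eigenvalue $\pi^2(m^2+n^2)$ and $L^{\infty}$-norm 1. List them by increasing eigenvalue, breaking ties in any way, and let $S$ be the set of the
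first $N$ pairs $(m,n)$. Then
$$ f_N(x,y) = \frac{1}{\pi}\sum_{(m,n) \in S} \frac{|\sin m \pi x|\,|\sin n \pi y|}{\sqrt{m^2+n^2}}.$$

\begin{theorem}[Cheng, Mishne and Steinerberger] Let $p/q$ and $r/s$ be rationals in $(0,1)$, with $q,s \geq 1$.
\begin{enumerate}
\item[(a)] For each $0<y<1$ and all large $N$, the point $p/q$ is a strict local minimum of $f_N(\cdot,y)$.
\item[(b)] For each $0<x<1$ and all large $N$, the point $r/s$ is a strict local minimum of $f_N(x,\cdot)$.
\item[(c)] For all large $N$, the point $(p/q,r/s)$ is a strict local minimum of $f_N$.
\end{enumerate}
\end{theorem}

Only interior points are at issue, because $f_N$ vanishes on the boundary and is positive inside. Thus $0$ and $1$ are trivially minima
in (a) and (b), while no boundary point can be a strict minimum in (c).

\subsection{A uniform threshold.} A remark in \cite[\S 4.1]{cms} indicates that a cutoff of order $q^4/\min(y,1-y)$ should suffice in (a).
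Our argument shows that the dependence on $y$ can be dropped.

\begin{theorem} Part (a) holds for all $0<y<1$ once $N \geq 100q^4$, part (b) holds for all $0<x<1$ once $N \geq 100 s^4$,
and part (c) holds once $N \geq 100 \max(q,s)^4$.
\end{theorem}

We do not claim that the constant or the exponent is optimal.

\section{Proofs}

\subsection{Proof of Theorem 1.} Put $R = \sqrt{\lambda_N}/\pi$, so that
\begin{equation} \label{disk}
m^2+n^2 \leq R^2 \quad \mbox{if } (m,n) \in S, \qquad\qquad m^2+n^2 \geq R^2 \quad \mbox{if } (m,n) \notin S.
\end{equation}
In particular $S \subset [1,R]^2$ and $N \leq R^2$. For $1 \leq n \leq R$, the $n$-th row of $S$ is a possibly empty interval $1 \leq m \leq M_n$.
Let $k_n = \lfloor M_n/q \rfloor$ be the number of multiples of $q$ in it. The next multiple lies outside the row, so
\begin{equation} \label{length}
(k_n+1)q \geq \sqrt{R^2-n^2}.
\end{equation}
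With $\{t\}$ denoting the fractional part, $|\sin \pi t| = \sin (\pi \{t\})$ has right derivative $\pi \cos (\pi\{t\})$ at every real $t$.
The right derivative of $f_N(\cdot,y)$ at $p/q$ is therefore
$$ D = \sum_{n \leq R} |\sin n \pi y| \, D_n, \qquad \mbox{where} \quad D_n = \sum_{m=1}^{M_n} c_m \frac{m}{\sqrt{m^2+n^2}}
\quad \mbox{and} \quad c_m = \cos \left(\pi \left\{ \frac{mp}{q} \right\}\right).$$

\begin{lemma} For every $1 \leq n \leq R$,
$$ D_n \geq \frac{q}{2R}(k_n+1)(k_n-2q) \geq -\frac{2q^3}{R}.$$
\end{lemma}

\begin{proof} Write $k=k_n$ and $w_m = m/\sqrt{m^2+n^2}$, which increases with $m$. Pair each $m$ for which $c_m<0$ with the first $m'>m$
such that $m' \equiv -m \pmod q$. Then $\{m'p/q\} = 1 - \{mp/q\}$, so $c_{m'} = -c_m > 0$ and
$$ c_m w_m + c_{m'} w_{m'} \geq 0.$$
The pairs are disjoint, since $m$ is the only integer in $[m'-q,m')$ congruent to $-m'$.

Discard all pairs contained in the row. A remaining negative term has $m \leq M_n < m' \leq m+q$, so there are at most $q$ of them.
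By \eqref{disk}, each is at least $-w_{(k+1)q} \geq -(k+1)q/R$. The indices $m = q,2q,\dots,kq$ belong to no pair. They have $c_m=1$ and,
again by \eqref{disk}, $w_m \geq m/R$. Hence
$$ D_n \geq \frac{q+2q+\dots+kq}{R} - q\cdot \frac{(k+1)q}{R} = \frac{q}{2R}(k+1)(k-2q).$$
This is negative only if $k<2q$, in which case $k+1$ and $2q-k$ are both at most $2q$.
\end{proof}

\begin{proof}[Proof of Theorem 1] Let $N \to \infty$, so that $R \to \infty$. By \eqref{length} we have $k_1 \geq (1-o(1))R/q$.
Applying the first bound of the Lemma to the first row, and the second bound to the fewer than $R$ other rows, gives
$$ D \geq (1-o(1)) \frac{R}{2q} \sin \pi y - 2q^3 \longrightarrow \infty.$$
So the right derivative at $p/q$ is positive for all large $N$. The same is true at $(q-p)/q$, and since $f_N(1-x,y)=f_N(x,y)$,
the left derivative at $p/q$ is negative. This proves (a). Exchanging the roles of $m$ and $n$ proves (b).

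For (c), let $(x,y) = (p/q,r/s)$ and fix any $N$ for which all four one-sided derivatives at this point have the signs just found.
Each term of $f_N$ is a Lipschitz function of $x$ times a Lipschitz function of $y$, and so
$$ f_N(x+\varepsilon,y+\delta) - f_N(x+\varepsilon,y) - f_N(x,y+\delta) + f_N(x,y) = O(|\varepsilon \delta|).$$
Consequently, for some $\gamma>0$ and all sufficiently small $(\varepsilon,\delta) \neq (0,0)$,
\[ f_N(x+\varepsilon,y+\delta) - f_N(x,y) \geq \gamma|\varepsilon| + \gamma|\delta| - O(|\varepsilon \delta|) > 0. \qedhere \]
\end{proof}

\subsection{Proof of Theorem 2.}
\begin{proof} It suffices to show that $D>0$ whenever $N \geq 100q^4$, since the deductions above used only the sign of $D$.
The numbers $\sigma_n = |\sin n\pi y|$ satisfy $\sigma_0=0$ and, by the addition formula, $\sigma_{a+b} \leq \sigma_a+\sigma_b$.
Summing $\sigma_{2n-1} + \sigma_{2n} \leq \sigma_{n-1} + 3\sigma_n$ gives, for every integer $K \geq 1$,
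\begin{equation} \label{double}
\sum_{n \leq 2K} \sigma_n \leq 4 \sum_{n \leq K} \sigma_n.
\end{equation}
Take $K = \lceil R/2 \rceil$. Since $R \geq \sqrt{N} \geq 10q^2$, we have $K \leq 3R/5$. For $n \leq K$, inequality \eqref{length} now gives
$k_n+1 \geq 4R/(5q) \geq 8q$, and hence $k_n-2q \geq 5q$. By the Lemma, $D_n \geq 20q^3/R$ for these rows and $D_n \geq -2q^3/R$ for all others. Thus
\[ D \geq \frac{q^3}{R} \Big( 20 \sum_{n \leq K} \sigma_n - 2 \sum_{n \leq 2K} \sigma_n \Big) \geq \frac{12 q^3}{R} \sum_{n \leq K} \sigma_n > 0. \qedhere \]
\end{proof}

\section{Concluding Comments and Remarks}

\subsection{Multiplicity of eigenvalues.} The function $f_N$ depends on the basis chosen in each eigenspace (see \cite[\S 5.3]{cms}),
and both the original proof and ours concern the product basis. The original proof is written for sums over complete eigenspaces.
Ours uses only \eqref{disk}, so the sum may also stop in the middle of an eigenspace.

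\subsection{Higher dimensions.} The authors of \cite{cms} expected their theorem to extend to $[0,1]^d$, and the proof of Theorem 2 confirms this.
Fix $y \in (0,1)^{d-1}$. The rows are now indexed by $n \in \mathbb{N}^{d-1}$ with $|n| \leq R$ and carry the weights $\prod_i |\sin n_i \pi y_i|$.
The Lemma and \eqref{length} hold verbatim with $|n|^2$ in place of $n^2$.

Choose an integer $j$ with $2^j \geq 2\sqrt{d}$ and put $K = \lceil R/2^j \rceil$. The rows in $[1,K]^{d-1}$ have $|n| \leq R/2+\sqrt{d}$, so
$RD_n \to \infty$ uniformly on them. Applying \eqref{double} $j$ times in each coordinate shows that they carry at least the fraction
$4^{-j(d-1)}$ of the total weight. All other rows have $RD_n \geq -2q^3$. Hence $D>0$ once $N$ exceeds a bound depending only on $q$ and $d$.
The reflection $x \mapsto 1-x$ applies as before, in each coordinate. The increment of $f_N$ under a displacement $h$ differs from the sum of its $d$
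coordinate increments by $O(|h|^2)$, so every point of $\mathbb{Q}^d \cap (0,1)^d$ is a strict local minimum for all large $N$.

\end{document}
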